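\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb,bm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\sweep}{\mbox{\sc Sweep}}
\newcommand{\leftpeaks}{\mbox{\sc LeftPeaks}}

\begin{document}

\title{Strategy Proof Mechanisms for\\ Three or More Facilities at Limited Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Three or More Facilities at Limited Locations}
\institute{}
\maketitle

\begin{abstract}
No deterministic, anonymous and strategy proof mechanism has a bounded
approximation ratio for locating $k \geq 3$ facilities anywhere on a line.
If the facilities are limited to a finite set of sites, the ratio becomes
finite. We ask how much such a limit can help deterministic and strategy
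proof mechanisms to approximate the maximum distance.
With $k+1$ sites, a ratio of 3 is always possible. However, we prove that
there are sets of just $k+13$ sites on which the best ratio is arbitrarily
large. In addition, on every generic set of $m$ sites (one in which no
distance is repeated), the ratio is $\Omega((m/k)^{1/8}/\log \Delta)$, where
$\Delta$ is the largest distance between sites divided by the smallest.
Both lower bounds hold with $k+9$ or more agents, and neither assumes
anonymity. A constant ratio on a generic set therefore requires
$m=O(k\log^8 \Delta)$. Conversely, we give a mechanism that is strategy
proof and has ratio 9, for every $k$, on certain generic sets with
$\Omega(\log^2 \Delta)$ sites.
\end{abstract}

\section{Introduction}

Facilities like clinics and depots can often be built on only a few plots
of land. Walsh \cite{walsh} studied how such limits affect strategy proof
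mechanisms for one or two facilities on a line, and found that they tend
to make approximation harder. For the maximum distance, the damage is
modest. The ratio rises from 2 to at most 3, wherever the feasible sites
are \cite{tang,walsh}.

With three or more facilities, limits might instead be useful. On the
unrestricted line, no deterministic, anonymous and strategy proof
mechanism has a bounded ratio \cite{ft}. A given feasible set does not
inherit this impossibility, since the optimal solution is limited too.
Indeed, every finite set of sites permits a finite ratio. Can a planner
then obtain a good guarantee simply by drawing up a short list of sites?

Our contribution is to show that she cannot, unless the list is very short
or specially arranged. We identify a small pattern of sites that defeats
every deterministic and strategy proof mechanism, anonymous or not. For
three facilities, sixteen sites and twelve agents suffice to force an
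arbitrarily large ratio. The impossibility thus needs no continuum of
facility locations. Our example does need agents who can lie between the
sites. If agents too are limited to the sixteen sites, a ratio of 2 is possible.

The pattern remains an obstacle inside any generic set of sites, and it
occurs in every set whose size exceeds a polylogarithmic function of its
spread. For instance, $m$ random sites force a ratio polynomial in $m$ with
high probability. We complement this with a new mechanism that has a
constant ratio on some generic sets of polylogarithmic size.
Table \ref{tab1} collects the results.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|c|l|c|} \hline
facilities & feasible sites & best ratio \\ \hline \hline
$k \leq 2$ & any finite set & $\leq 3$ \cite{tang,walsh} \\ \hline
any $k$ & any finite set & $\bm{\leq 1+2\Delta}$ \\
 & any set of at most $k+1$ sites & $\bm{\leq 3}$ \\
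 & some generic sets of $\Omega(\log^2\Delta)$ sites & $\bm{\leq 9}$ \\ \hline
$k \geq 3$ & supremum over sets of $k+13$ sites & $\bm{\infty}$ \\
 & any generic set of $m$ sites & $\bm{\Omega((m/k)^{1/8}/\log\Delta)}$ \\ \hline
\end{tabular}
\end{center}
\caption{Approximation of the maximum distance by deterministic and strategy
proof mechanisms. $\Delta$ is the spread of the sites. Entries in {\bf bold}
are proved below. The lower bounds suppose at least $k+9$ agents.}\label{tab1}
\end{table}

\section{Related work}

Approximate mechanism design for facility location goes back to Procaccia
and Tennenholtz \cite{pt}. Limits on the locations of facilities were
considered by Sui and Boutilier \cite{sb}, Feldman, Fiat and Golomb
\cite{ffg}, Walsh \cite{walsh}, and Tang, Wang, Zhang and Zhao \cite{tang}.
The last two papers stop at two facilities. Tang {\it et al.} set aside
$k \geq 3$ because of the impossibility on the unrestricted line.

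That impossibility, due to Fotakis and Tzamos \cite{ft}, is the closest
earlier result. They also characterize the mechanisms for two facilities
that have a bounded ratio. We borrow their idea of tying up facilities with
isolated agents so as to leave a single facility problem. Like them, we use
the image sets and group deviations of Lu {\it et al.} \cite{lu}.
There are two main differences. First, their proof places agents
arbitrarily close to a point chosen by the mechanism, and needs the optimal
solution to be able to follow. We have only a few sites, fixed in advance.
Second, their result for $k \geq 3$ assumes anonymity. On the other hand,
it needs just $k+1$ agents.

Fotakis and Patsilinakos \cite{fp} avoid the impossibility by supposing
that agents form well separated clusters. We restrict the sites instead.
Auricchio {\it et al.} \cite{auricchio} prove lower bounds for multi-winner
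elections that grow with the spread of the candidates, and Chen, Li and Wang
\cite{clw} study electing all candidates but one. In both, a voter names
only a favourite candidate. Our lower bounds apply to mechanisms that see
exact locations.

\section{Formal background}

There are $n$ agents, each anywhere in $[0,1]$, and a finite set
$A \subset [0,1]$ of $m \geq 2$ {\em sites}. A {\em gap} is the interval
between two consecutive sites. The {\em spread} $\Delta$ is the largest
distance between two sites divided by the smallest. The set $A$ is
{\em generic} iff different pairs of sites are at different distances.
Any finite set can be made generic by an arbitrarily small perturbation.
The {\em peak} of an agent is its nearest site, with ties broken to the left.

A mechanism maps the reported locations to at most $k$ {\em open} sites.
All our mechanisms are deterministic, and they may depend on $A$ and $n$.
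Each agent travels to the nearest open site. A mechanism is
{\em strategy proof} iff a false report never shortens the journey of the
agent making it, and {\em anonymous} iff it ignores the names of the agents.
We write $\opt$ for the least maximum distance achievable with $k$ sites
of $A$. A mechanism {\em $\rho$-approximates} the maximum distance iff no
agent ever travels more than $\rho \cdot \opt$. A $\rho$-approximation of
the total distance is an $n\rho$-approximation of the maximum distance.
Our lower bounds therefore also apply to the total distance, divided by $n$.

We use two standard properties of strategy proof mechanisms \cite{ft,lu}.
\begin{description}
\item[(P1)] A group of agents who are all at $x$ cannot gain by a joint
mis-report. To see this, restore their true reports one at a time. The
distance from $x$ to the nearest open site never increases.
\item[(P2)] If $z$ is open and we move any agents to $z$, then $z$ stays
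open. This follows from (P1).
\end{description}
Fix the agents outside some group. The {\em menu} of the group is the set of
sites that are open for at least one common location of its members. By (P1),
when the group is at $x$, a member of the menu nearest to $x$ is open.

\section{Few sites, upper bounds}

We begin with two simple observations. The \leftpeaks\ mechanism, which
extends a rule of Miyagawa \cite{miyagawa}, opens the $k$ leftmost distinct
peaks, or all the peaks if there are fewer.

\begin{mytheorem} \label{easy}
The \leftpeaks\ mechanism is strategy proof and $(1+2\Delta)$-approximates
the maximum distance. If $m \leq k+1$, some anonymous and strategy proof
mechanism 3-approximates the maximum distance.
\end{mytheorem}
\myproof
If \leftpeaks\ does not open an agent's peak, the other agents have $k$
distinct peaks to the left of the agent. No report opens a site to the
right of these, so the mechanism is strategy proof. With at most $k$
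distinct peaks, it is optimal. Otherwise, let $g$ be the length of the
smallest gap. The optimal solution omits some agent's peak, and this agent
travels at least $g/2$. Under \leftpeaks, each agent travels at most
$\opt+\Delta g \leq (1+2\Delta)\opt$.

For $m \leq k+1$, open all the peaks if there are at most $k$. Otherwise
open every site except the right end of a fixed smallest gap. An agent whose
peak is not open cannot change the outcome. The outcome is either optimal
or has maximum distance at most $\opt+g \leq 3\,\opt$.
\myqed

\section{Few sites, lower bounds}

Can the spread in Theorem \ref{easy} be replaced by some function of the
number of sites and agents? We show that it cannot.

Let $R \geq 20$. A {\em right wing} at a site $y$ consists of sites
$y<a<d<d'<h<b<w$ and a further site $y'$, such that each term of
\begin{equation} \label{wing}
d'-d,\quad |y-y'|,\quad h-d',\quad b-h,\quad d-a,\quad a-y,\quad w-b
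\end{equation}
is at least $R$ times the previous term. A {\em left wing} is the mirror image
of a right wing. An {\em $R$-obstacle} consists of a right wing at a site
$y$, a left wing at a site $\bar{y} \leq y$, and $k-1$ sites called
{\em outposts}. If $Z$ is the smallest interval containing both wings and
$|Z|$ is its length, the outposts must be at least $R|Z|$ from $Z$ and from
each other.

\begin{mytheorem} \label{obstacle}
Let $k \geq 3$, $n \geq k+9$ and $\rho \geq 1$. If $A$ is generic and
contains a $20\rho$-obstacle, then no deterministic and strategy proof
mechanism $\rho$-approximates the maximum distance.
\end{mytheorem}

We suppose that such a mechanism exists, and prove three lemmas about it.
Each also holds with left and right exchanged. They will give one profile in
which both $d$ and $d'$ are open, leaving too few facilities for the other agents.

\subsection{One local facility}

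An {\em anchoring} fixes $k-1$ non-empty groups of agents at $k-1$ distinct
sites, called {\em anchors}. The other agents are {\em free}. A {\em zone}
is a closed interval $Z$ containing at least two sites, such that the
anchors are more than $4\rho|Z|$ from $Z$ and from each other. If all free
agents are in $Z$ then $\opt \leq |Z|$. There is thus exactly one open site
within $\rho|Z|$ of each anchor, and exactly one within $\rho|Z|$ of $Z$.
The latter serves all the free agents. We call it the {\em local facility}.

Given an anchoring and a zone $Z$, a group $V$ of free agents {\em pulls
right to} a site $q \in Z$ iff the following holds for all sites
$l<s \leq q$ in $Z$:
\begin{quote}
if $V$ is at a point $x$ with $\frac{l+s}{2}<x \leq s$, then $l$ is not open,
wherever in $[0,1]$ the other free agents are.
\end{quote}
Pulling left is the mirror image. Note that a group which pulls right to $q$
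pulls right to every site of $Z$ to the left of $q$.

The first lemma is a local form of the generalized median theorem
\cite{masso,moulin} (see also Lemma 3.1 of \cite{kv}). We prove it because
our notion of pulling allows agents to leave the zone.

\begin{mylemma} \label{one}
Fix an anchoring and a zone $Z$.
(i) If all free agents lie between two sites of $Z$, endpoints included,
then so does the local facility.
(ii) For any partition of the free agents into non-empty groups $U$ and $V$,
there is a site $q \in Z$ such that $U$ pulls left to $q$ and $V$ pulls
right to $q$.
\end{mylemma}
\myproof
(i) Let the two sites be $a \leq b$, and suppose the local facility is
$z<a$. Move one free agent from $x>a$ to $a$, and let $z'$ be the new local
facility. Strategy proofness gives $|x-z'| \geq |x-z|$ and
$|a-z'| \leq |a-z|$, so $z'=z$. Repeating this brings all free agents to $a$
without opening $a$, although $\opt=0$. The case $z>b$ is symmetric.

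(ii) Let $a$ and $b$ be the first and last sites of $Z$. Let $q$ be the local
facility when $U$ is at $a$ and $V$ is at $b$. By symmetry, it is enough to
show that $V$ pulls right to $q$. Suppose instead that $l<s \leq q$, and that
$l$ is open while $V$ is at $x \in (\frac{l+s}{2},s]$. By (P2), we may suppose
$U$ is at $l$.

Keep $U$ at $l$, and let $S$ be the set of local facilities obtained as $V$
ranges over $[l,b]$. Then $l \in S \subseteq [l,b]$. With $V$ at $b$, the local
facility is at or to the right of $q$, as otherwise $U$ at $a$ would gain by
reporting $l$. Also $s \notin S$, as otherwise $V$ at $x$ could gain. Hence
$s$ lies strictly between consecutive members $l'<r'$ of $S$. Put $V$ at a
point $x'$ slightly to the right of $\frac{l'+r'}{2}$, so that
$|x'-s|<r'-x'$. By (P1), the local facility is $r'$. Now let $U$ report $x'$
too. The free agents could open $s$ by all reporting $s$. By (P1), the local
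facility is then within $|x'-s|$ of $x'$, and so in $(l',r')$. This is a gain for
$U$, which is at $l \leq l'$, contradicting (P1).
\myqed

\subsection{Two local facilities}

We next move one anchored group into the zone, which releases a second
facility. If one of the two facilities is held at the left, any single agent
can pull the other to the right. This resembles the behaviour of the
{\sc EndPoint} mechanism for two facilities \cite{ft,pt}. It is the only step
that needs $A$ to be generic.

\begin{mylemma} \label{two}
Let $Z$ be a zone of an anchoring $\alpha$, and let $E$ be the group at one
anchor. Suppose a group $Y$, which omits at least two free agents, pulls left
to $y$. Let $y<a<b<w$ be sites in $Z$ with
\[ a-y \geq 15\rho(b-a) \quad\mbox{and}\quad w-b \geq 15\rho(b-y). \]
Obtain the anchoring $\beta$ from $\alpha$ by removing the anchor of $E$ and
fixing $Y \cup E$ at $y$. Then $Z'=[2a-b,2b-a]$ is a zone of $\beta$, in which
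every single free agent pulls right to $b$.
\end{mylemma}
\myproof
We have $Z' \subset (y,w)$. The distance from $y$ to $Z'$ is at least
$14\rho(b-a)>4\rho|Z'|$. Hence $Z'$ is a zone of $\beta$.

Suppose the free agents of $\beta$ are anywhere in $[y,w]$. With $E$ back at
its old anchor, the local facility of $Z$ lies in $[y,w]$ by
Lemma \ref{one}(i). As $Y$ pulls left to $y$, it is $y$. By (P2), $y$ stays
open when $E$ moves to $y$. We still have $\opt \leq |Z|$, so the other $k-2$
anchors each need a facility. Therefore, under $\beta$,
\begin{equation} \label{atmosttwo}
\mbox{$y$ is open, and at most two open sites are within $\rho|Z|$ of $Z$.}
\end{equation}

Let $v$ be a free agent of $\beta$, and let $U$ be the other free agents.
By Lemma \ref{one}(ii), there is a site $q \in Z'$ to which $v$ pulls right
and $U$ pulls left. If $q \geq b$, we are done. Otherwise let
$e=\max(q,a)<b$. For $u \in \{e,b\}$, let $M_u$ be the menu of $v$ when $U$
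is at $u$. This contains $u$ by Lemma \ref{one}(i). It contains no site of
$Z'$ to the right of $u$, since $U$ pulls left to $u$. With $v$ at $w$, we
have $\opt \leq b-y$, so $M_u$ has a member within $\rho(b-y)$ of $w$. Thus
$M_u$ has a first member $t_u$ to the right of $u$, and
\[ 2b-a<t_u \leq w+\rho(b-y). \]
It follows that the midpoint $\mu_u=(u+t_u)/2$ lies in $(b,w)$.

If $\mu_e=\mu_b$ then $t_e-t_b=b-e$, which is impossible as $A$ is generic.
We can therefore write $\{e,b\}=\{u,u'\}$ with $\mu_u<\mu_{u'}$. Put $v$ at a
point $x$ with $\mu_u<x<\min(\mu_{u'},t_u)$. The unique nearest member of
$M_{u'}$ to $x$ is $u'$, so $u'$ is open when $U$ reports $u'$. Now put $U$ at
$u$. By (P1), some open site $z$ is within $|u-u'| \leq b-a$ of $u$, and so
in $Z'$. The unique nearest member of $M_u$ to $x$ is $t_u$, so $t_u$ is open
too. Then $y<z<t_u$ are all open, contradicting (\ref{atmosttwo}).
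\myqed

\subsection{Exchanging an anchor}

The third lemma shows that an agent who pulls right to a site can keep
it open when one anchor is exchanged for a site close to another.

\begin{mylemma} \label{three}
Fix an anchoring and a zone $Z$. Let $y$ be an anchor, $G$ the group at another
anchor, and $y'$ a site at distance $\theta$ from $y$. Let $h<d<d'$ be sites with
$[h-\rho\theta,d'] \subseteq Z$, $d-h>\rho\theta$ and $d'-d \leq \theta$.
Suppose the free agents consist of $j$, $v$ and a non-empty group $U$, and that $v$
pulls right to $d'$. Then $d'$ is open when $j$ is at $y'$, $U$ is at $d$,
$G \cup \{v\}$ is at $d'$, and all other agents are at their anchors.
\end{mylemma}
\myproof
Put $j$ at $y'$, and leave $G$ at its anchor for now. Let $M$ be the menu of
$U \cup \{v\}$. When this group is at $h$, we have $\opt \leq \theta$. So $M$
has a member within $\rho\theta$ of $h$, which is in $Z$ and to the left of $d'$.
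Let $l \in Z$ be the last member of $M$ to the left of $d'$. If $d' \notin M$,
then $l$ is open when the group is slightly to the right of $\frac{l+d'}{2}$.
This is impossible as $v$ pulls right to $d'$. Hence $d' \in M$.

Now put $U$ at $d$ and $v$ at $d'$. The group $U$ could open $d'$ by reporting
it. By (P1), some site in $[2d-d',d'] \subseteq Z$ is open. As $v$ pulls right
to $d'$, this site is $d'$. Finally, move $G$ to $d'$ and apply (P2).
\myqed

\subsection{The obstacle}

{\bf Proof of Theorem \ref{obstacle}:\ \ }
Let $o_1,\ldots,o_{k-1}$ be the outposts. One agent stays at each of
$o_3,\ldots,o_{k-1}$ throughout. Split the other agents into a set $N$ of
eleven agents and a non-empty set $E$. For $c \in N$, let $\alpha_c$ be the
anchoring with $c$ at $o_1$ and $E$ at $o_2$. The interval $Z$ spanned by the
wings is a zone of each $\alpha_c$.

Consider the pairs $(c,Y)$ where $Y$ consists of five agents of
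$N \setminus \{c\}$. By Lemma \ref{one}(ii) and $\bar{y} \leq y$, under
$\alpha_c$ either $Y$ pulls left to $y$, or the other five free agents pull
right to $\bar{y}$. Hence $Y$ pulls left to $y$ in at least half of the pairs,
or $Y$ pulls right to $\bar{y}$ in at least half of the pairs. We treat the
first case using the right wing. The second is symmetric, using the left wing.

Each $Y$ occurs in six pairs, so some $Y$ pulls left to $y$ under both
$\alpha_{c_1}$ and $\alpha_{c_2}$ for distinct agents $c_1$ and $c_2$. Write
$N \setminus Y=\{c_1,c_2,v_1,v_2,v_3,j\}$ and $\theta=|y-y'|$. Let $X$ be the
profile with
\[ Y \cup E \mbox{ at } y, \qquad j \mbox{ at } y', \qquad
c_1,v_1,v_3 \mbox{ at } d, \qquad c_2,v_2 \mbox{ at } d'. \]
Each term of (\ref{wing}) is at least $19\rho$ times the sum of the earlier
terms. This gives all the inequalities needed to apply the lemmas below.

For $i=1,2$, apply Lemma \ref{two} to $\alpha_{c_i}$ and the sites
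$y<a<b<w$. We obtain an anchoring $\beta_i$, with $Y \cup E$ at $y$ and $c_i$
at $o_1$, in which every free agent pulls right to $b$ in the zone
$Z'=[2a-b,2b-a]$.

Under $\beta_2$, agent $v_2$ therefore pulls right to $d'$. Apply
Lemma \ref{three} to the sites $a<d<d'$, with $G=\{c_2\}$, $v=v_2$ and
$U=\{c_1,v_1,v_3\}$. It shows that $d'$ is open at $X$.

Under $\beta_1$, agent $v_1$ pulls right to $b$. Apply the mirror image of
Lemma \ref{two} to the zone $Z'$ and the sites $b>h>d>a$, with $\{v_1\}$ as
the pulling group and $\{c_1\}$ as the group that leaves its anchor. We obtain
an anchoring with $Y \cup E$ at $y$ and $\{c_1,v_1\}$ at $b$, in which $v_3$
pulls left to $d$ in the zone $[2d-h,2h-d]$. Apply the mirror image of
Lemma \ref{three} to the sites $h>d'>d$, with $G=\{c_1,v_1\}$, $v=v_3$ and
$U=\{c_2,v_2\}$. It shows that $d$ is open at $X$.

At $X$ we have $\opt \leq d'-d$, so no agent travels more than $\theta/20$.
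The $k-1$ occupied sites $y,y',o_3,\ldots,o_{k-1}$ are at least $\theta$ from
each other and from $d$ and $d'$. They need $k-1$ further facilities, making
$k+1$ in all. This is a contradiction.
\myqed

\medskip
An obstacle needs very few sites, since the two wings can share $y$ and $y'$.

\begin{mytheorem} \label{sixteen}
For every $k \geq 3$ and $\rho \geq 1$, there is a set of $k+13$ sites on which,
for any $n \geq k+9$, no deterministic and strategy proof mechanism
$\rho$-approximates the maximum distance.
\end{mytheorem}
\myproof
Let $Q=40\rho$. Take gaps with lengths proportional to powers of $Q$, whose
exponents from left to right are
\[ 7,4,3,0,5,6,\quad 2,\quad 11,10,1,8,9,12,\quad 13,14,\ldots,k+11. \]
Different sets of powers of $Q$ have different sums, so the sites are generic.
Let $y$ and $y'$ be the left and right ends of the gap with exponent 2. The
first seven sites and $y'$ form a left wing at $y$, for which the terms of
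(\ref{wing}) are proportional to $1,Q^2,Q^3,\ldots,Q^7$. The seventh to
fourteenth sites form a right wing at $y$, with terms
$Q,Q^2,Q^8,Q^9,Q^{10},Q^{11}+Q^2,Q^{12}$. The wings span less than $2Q^{12}$,
so the last $k-1$ sites serve as outposts. This is a $20\rho$-obstacle.
\myqed

\medskip
By comparison, a ratio of 3 is possible on these same sites with one or two
facilities \cite{tang,walsh}.

\section{Many sites, upper bounds}

We turn now to sets with many sites on which a constant ratio is possible.
Our mechanism combines two classical procedures: single linkage clustering of
the sites, and the greedy method for piercing intervals.

Order the gaps from longest to shortest, breaking ties in a fixed way. At
{\em level} $\tau \in \{0,\ldots,m-1\}$, we cut the first $\tau$ gaps. This
divides the sites into {\em blocks}. The {\em sweep} at level $\tau$ visits the
blocks from left to right, and opens at most one site in each. Let $t$ be the
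first site of the current block. An agent {\em jumps} to $t$ iff its peak is in
the previous block and it strictly prefers $t$ to the site opened in that
block. If some agent jumps, the sweep opens $t$. Otherwise it opens the
leftmost peak in the current block, if there is one. The \sweep\ mechanism uses
the largest level at which at most $k$ sites are opened. It is anonymous.

We call $A$ {\em thin} iff, at every level, each block with two or more sites is
at most twice as long as its longest gap, and at most half as long as the gap
that follows it (if any). We call $A$ {\em combed} iff each successive cut
either splits the rightmost block, or removes the last site from a block that
is followed by a block with just one site.

\begin{mytheorem} \label{sweepthm}
Let $A$ be thin, and let $k$ and $n$ be arbitrary. If $A$ is also combed, the
\sweep\ mechanism is strategy proof and 9-approximates the maximum distance.
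If instead agents can be located only at sites, it is strategy proof and
2-approximates the maximum distance.
\end{mytheorem}
\myproof
We start with the ratios. Suppose an agent jumps across a gap $(s,t)$. By
thinness, it is more than $(t-s)/4$ to the right of $s$. Its peak is at most
$s$, so it is at least $(t-s)/2$ to the left of $t$. In particular, agents at
sites never jump.

Let $\tau$ be the level used. If $\tau=m-1$, all peaks are open, which is
optimal. Otherwise let $g$ be the length of the next gap to be cut. Each agent
has an open site within $2g$ of its peak. The sweep at level $\tau+1$ opens more
than $k$ sites. If some agent jumps at that level, then $\opt \geq g/4$. If not,
more than $k$ blocks contain peaks. The optimal solution opens no site in one
of them, so $\opt \geq g/2$, and $\opt \geq g$ if agents are at sites. Thus agents
travel at most $\opt+2g \leq 9\,\opt$, or at most $2g \leq 2\,\opt$ if they are at sites.

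For strategy proofness, we describe the sweep with intervals. Take an agent at
$x$ with peak $p$. Let $l$ be the first site in the block of $p$, and $t$ the first
site in the next block. The {\em demands} of the agent are $[l,p]$ and, if $t$
exists, $[2x-t,t]$. Both contain $p$. The sweep opens a site in every demand.
Demands shrink as the level grows, so it also meets every demand of a lower level.
Each open site is the right end of a demand that caused it to be opened. Choose
one such demand as its {\em witness}. A witness lies strictly to the right of the
preceding open site, so witnesses are disjoint.

Suppose that agent $i$, with peak $p$, gains by a mis-report that opens $z$.
Let $\tau$ and $\tau'$ be the levels used under the true and false reports. In
the true sweep at level $\tau$, let $B$ be the block of $p$, let $y$ be its open
site, and let $t$ be the first site after $B$ (or $\infty$). Then $y<p$. As $i$
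strictly prefers $z$ to both $y$ and $t$, we have $z \in B$ and $z>y$. There
are two cases.

In the first case, $\tau' \leq \tau$. Consider the sites $u \leq y$ opened by the
true sweep. We claim that the false sweep opens a site at or to the left of $u$
in the level $\tau'$ block of $u$. We use induction from left to right. The
demands of $i$ end to the right of $y$, so the witness of $u$ belongs to another
agent, whose peak is at most $u$. If this peak is in the level $\tau'$ block of $u$,
the claim is immediate. If not, the agent jumped to $u$ across a gap that is also
cut at level $\tau'$. By induction, the open site in its own block is no further
right than before, so it jumps to $u$ again. This proves the claim. Taking $u=y$
shows that $z$ is not opened, a contradiction.

In the second case, $\tau'>\tau$. Consider the true sweep at level $\tau+1$. It
has at least $k+1$ disjoint witnesses. At most one belongs to $i$, since the
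demands of $i$ intersect. The false outcome has at most $k$ sites, and meets all the
others. So one witness does belong to $i$, and $z$ lies in a different witness.
These two witnesses contain $p$ and $z$ respectively. A witness containing a site
of $B$ either ends in $B$, or comes from a jump to $t$. Hence this sweep opens two
sites in $(y,t]$, and if one of the two is $t$ then some agent jumps to $t$.

If agents are at sites, nobody jumps. Then $y$ is the leftmost peak in $B$ and
is still open at level $\tau+1$. So $B$ has three open sites, but consists of at
most two blocks. This is a contradiction.

Finally, suppose $A$ is combed. Note that nobody jumps out of a block with one
site. We again show that $y$ is open at level $\tau+1$. If the new cut is in $B$
or to its right, this holds because the sweep is unchanged before it reaches $B$.
If the new cut is to the left of $B$, the block it splits is followed by a block
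with one site. That block is not $B$, which contains $y$ and $p$, and the sweep is
unchanged beyond it. So $y$ is open. Two more sites in $(y,t]$ can then be open only
if the new cut splits $B$ and one of the two is $t$. But then $B$ is not the
rightmost block, so its right part has one site, and nobody jumps to $t$. This is
again a contradiction.
\myqed

\medskip
The sets in Theorem \ref{sixteen} are thin, as their gaps are proportional to
distinct powers of $Q \geq 40$. The best ratio on these sets thus goes from at most
2 to arbitrarily large when we allow agents to lie between sites.

Exponentially spaced sites give thin and combed sets of size
$\Theta(\log \Delta)$. We can do better than this.

\begin{mytheorem} \label{comb}
For every $s \geq 1$, there is a generic set of $(s+1)^2$ sites with spread less
than $64^s$ on which, for all $k$ and $n$, the \sweep\ mechanism is strategy proof
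and 9-approximates the maximum distance.
\end{mytheorem}
\myproof
For $i=1,\ldots,s$ in turn, lay down a {\em comb} with gaps
$1,4,\ldots,4^{s-1}$, followed by two {\em long} gaps $4^{3s-2i+1}$ and
$4^{3s-2i}$. This gives $(s+1)^2$ sites. The long gaps are cut first, from left to
right, and each splits the rightmost block. Every comb is then followed by a block
with one site. Each later cut removes the last site from what remains of a comb.
So the set is combed, however ties are broken.

What remains of a comb is less than $\frac{4}{3}$ times its longest gap, and less
than $\frac{1}{3}$ of the next gap. A whole comb is less than $\frac{1}{12}$ of
the next gap. Hence a rightmost block with two or more sites is less than
$\frac{13}{12}\cdot\frac{4}{3}<2$ times its longest gap. So the set is thin, and its
spread is less than $4^{3s}$. These inequalities are strict. We can therefore
perturb the set to make it generic, and scale it into $[0,1]$.
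\myqed

\section{Many sites, lower bounds}

Can a generic set be much larger than this and still permit a constant ratio? It
cannot, because obstacles are hard to avoid.

\begin{mytheorem} \label{many}
Let $k \geq 3$ and $n \geq k+9$. If a deterministic and strategy proof mechanism
$\rho$-approximates the maximum distance on a generic set of $m$ sites with spread
$\Delta$, then
\[ \rho > \frac{(m/k)^{1/8}}{500\,(1+\log_2 \Delta)}. \]
\end{mytheorem}
\myproof
Let $L=1+\log_2 \Delta$ and $T=\lceil 240\rho \rceil$. Suppose that
$m \geq k(500\rho L)^8$, so that $m \geq k(2TL)^8$. We find a $20\rho$-obstacle,
contradicting Theorem \ref{obstacle}.

We construct sets $A=S_0 \supseteq S_1 \supseteq \cdots \supseteq S_8$. The
distances between sites fall into at most $L$ classes of the form
$[\delta,2\delta)$. So for some $\delta_j$, at least $|S_{j-1}|/(2L)$ pairs of
consecutive points of $S_{j-1}$ are at a distance in $[\delta_j,2\delta_j)$. Keep
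every $T$th such pair, starting with the leftmost. Let $S_j$ consist of the left
points of the pairs kept, and let $\sigma_j(u) \in S_{j-1}$ be the point paired
with $u \in S_j$. Then $|S_j| \geq |S_{j-1}|/(2TL)$, so $|S_8| \geq k$. The points
of $S_j$ are at least $T\delta_j$ apart, so $\delta_{j+1}>T\delta_j/2$. In
particular, $\sum_{i<j} 2\delta_i<\delta_j/2$.

Fix $u \in S_8$. A string of bits $e_8 \ldots e_1$ names the site reached by
starting at $u$ and, for $j=8,\ldots,1$ in turn, applying $\sigma_j$ if $e_j=1$.
Suppose two strings first differ at $e_j$. The site with $e_j=1$ is then to the right of
the other, at a distance between $\delta_j/2$ and $3\delta_j$. Take
\[
\begin{array}{llll}
y=10000000, & \ \ y'=10000010, & \ \ a=10100000, & \ \ d=10110000, \\
d'=10110001, & \ \ h=10110100, & \ \ b=10111000, & \ \ w=11000000.
\end{array}
\]
The $j$th term of (\ref{wing}) lies between $\delta_j/2$ and $3\delta_j$. Each term
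is thus at least $T/12 \geq 20\rho$ times the previous one, and we have a right wing at
$y$. Complementing all bits gives a left wing at a site to the left of $y$. Both wings
lie in $[u,u+3\delta_8]$. The other points of $S_8$ are at least
$(T-3)\delta_8 \geq 20\rho \cdot 3\delta_8$ from this interval and from each other.
Any $k-1$ of them serve as outposts.
\myqed

\medskip
For example, choose $m$ sites independently and uniformly from $[0,1]$. They are
almost surely generic. By a union bound, with probability at least $1-\frac{1}{m}$
no two are within $m^{-3}$, and so $\Delta \leq m^3$. For fixed $k \geq 3$ and any
$n \geq k+9$, the best ratio is then $\Omega(m^{1/8}/\log m)$.

\section{Conclusions}

We asked whether limiting facilities to finitely many sites overcomes the
impossibility of approximating the location of $k \geq 3$ facilities with
deterministic and strategy proof mechanisms. The ratio for the maximum distance
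becomes finite, but it cannot be bounded in terms of the numbers of sites and agents.
With $k+9$ agents, $k+13$ sites can already make it arbitrarily large. With at least
this many agents, the largest generic set of spread at most $\Delta$ that permits a
ratio of 9 has between $\Omega(\log^2 \Delta)$ and $O(k \log^8 \Delta)$ sites. This
is quite unlike one or two facilities, where every finite set permits a ratio of 3.

Three questions remain open. The least number of sites that can force an arbitrarily
large ratio lies between $k+2$ and $k+13$. The exponent of the logarithm lies between
2 and 8. Finally, our lower bounds do not cover sets with repeated distances, such as
evenly spaced sites, and we do not know if Theorem \ref{many} extends to them.

\end{document}
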